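# Optimal Interpolation between Perceptron and Winnow with a Fixed Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-norm Perceptron algorithms of Grove, Littlestone and Schuurmans interpolate between Perceptron and Winnow. We determine how good such an interpolation can be. We consider deterministic algorithms in $n$ dimensions whose weight vector is a fixed quasimonotone function of the sum of the past mistake vectors. This class contains every quasi-additive algorithm, and every algorithm that predicts with the gradient of a fixed convex potential of that sum. Let $C_p$ be the least coefficient such that the algorithm makes at most $C_p/\gamma^2$ mistakes on all data of $p$-norm margin $\gamma$, whatever the scale of the data. We prove that $C_2C_\infty=\Omega(n)$, and more generally that
$$C_pC_r=\Omega\big(\min(p,\ln n)^2\,n^{2/p-2/r}\big)\qquad(2\le p\le r\le\infty).$$
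The hard sequences have constant margin.

We also construct convex potentials that attain, up to absolute constants, every pair $(C_p,C_r)$ that these inequalities allow. One of them has the Winnow coefficient $C_\infty=O(\ln n)$ together with $C_2=O(n/\ln n)$, where the $p$-norm analysis gives $O(n\ln n)$. Finally, one family with a single parameter matches every algorithm of the class, in all the norms at once, to within a factor $O(\ln\ln n)$.

**Keywords:** Perceptron, Winnow, quasi-additive algorithms, mistake bounds, lower bounds

## 1. Introduction

Perceptron (Rosenblatt, 1962) and Winnow (Littlestone, 1988) are the two standard mistake-driven methods for learning a linear discriminant. In each trial the learner sees an instance $x\in\mathbb R^n$, predicts its label, and is then told the true label $y\in\{\pm1\}$. For a set $S$ of examples and a target vector $u$, the *gap* is $\delta_{u,S}=\inf_{(x,y)\in S}y\,u\cdot x$. When the gap is positive, both methods bound the number $m$ of mistakes in the form
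$$m\le C_p\,\frac{\|u\|_{p'}^2\,\|S\|_p^2}{\delta_{u,S}^2}.\tag{1}$$
Here $1/p+1/p'=1$, and $\|S\|_p$ is the supremum of $\|x\|_p$ over $S$. Perceptron has $C_2\le1$. Winnow, suitably tuned, satisfies (1) with $p=\infty$ and a coefficient $O(\ln n)$. Neither guarantee implies the other.

Grove, Littlestone and Schuurmans (2001), cited below as GLS, placed both methods in the class of *quasi-additive* algorithms and found a family that connects them. Their Theorem 7.1(a) states that, for $2\le s<\infty$, the $s$-norm Perceptron started at zero has $C_s\le s-1$. Comparing norms then gives
$$C_p\le(s-1)\,n^{2|1/p-1/s|}\qquad(2\le p\le\infty).\tag{2}$$
The choice $s=\ln n$ yields Winnow's bound with no tuning (Gentile & Littlestone, 1999). Along the family, the bounds on $C_2$ and $C_\infty$ multiply to $(s-1)^2n$, so a gain at one end is paid for at the other.

GLS proposed this family as a way of trading off the strengths of the two methods. They also suggested, in their Section 10, extending the theory to other potentials whose gradient is the weight vector. One might hope that a better potential would remove the trade-off. We show that none does, and we find the best trade-off up to absolute constants. For the two classical norms, with constants omitted, the picture is as follows.

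| Algorithm | Bound on $C_2$ | Bound on $C_\infty$ |
|---|---|---|
| Perceptron | $1$ | $n$ |
| $s$-norm Perceptron, by (2) | $s\,n^{1-2/s}$ | $s\,n^{2/s}$ |
| $(\ln n)$-norm Perceptron, by (2) | $n\ln n$ | $\ln n$ |
| This paper, for any $\ln n\le B\le n$ | $n/B$ | $B$ |

The last row is optimal in the class of algorithms that we define in Section 2.

Section 3 develops tools for forcing mistakes. In Section 4 we prove the lower bound, which is our main contribution. We also show there that a weaker polynomial bound holds even when the algorithm is tuned to the radius and gap of the data. Section 5 introduces the new algorithms, and Section 6 derives the optimal trade-offs. Sections 7–9 discuss related work, open questions and conclusions. We have not optimized the absolute constants, so the results are of asymptotic interest.

## 2. Sum-based algorithms

Any map $F:\mathbb R^n\to\mathbb R^n$ defines a mistake-driven algorithm, which we call *sum-based*. It starts with $z=0$, predicts $\operatorname{sign}(F(z)\cdot x)$ with the convention $\operatorname{sign}(0)=1$, and updates as follows.

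> **SB**$\langle F\rangle\,(z,(x,y))$:
> If $\operatorname{sign}(F(z)\cdot x)\ne y$ then $z:=z+yx$.

The map $F$ is *quasimonotone* (Karamardian & Schaible, 1990) if there are no points $z,z'$ with both
$$F(z)\cdot(z'-z)>0\quad\text{and}\quad F(z')\cdot(z-z')>0.\tag{3}$$
In that case we call **SB**$\langle F\rangle$ a *quasimonotone algorithm*. We assume no continuity, symmetry or homogeneity of $F$.

A quasi-additive algorithm with nondecreasing transformation functions $f_i$, initial vector $z^0$ and update coefficient $a>0$ has $F(z)_i=f_i(z^0_i+az_i)$. This map satisfies $(F(z)-F(z'))\cdot(z-z')\ge0$, which rules out (3). Similarly, suppose that $F(z)$ is a positive multiple of a subgradient at $z$ of a convex function $G$. Then (3) would give both $G(z')>G(z)$ and $G(z)>G(z')$. So all these algorithms are quasimonotone.

**Notation.** Throughout, $n\ge8$ and $\bar p=\min(p,\ln n)$. The letters $c$ and $\kappa$ denote positive absolute constants, whose values may differ between statements. A set $S$ has *$p$-margin* $\gamma$ if $\delta_{u,S}\ge\gamma\|u\|_{p'}\|S\|_p>0$ for some $u$.

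For a given algorithm, $m_p(\gamma)$ is the supremum of its number of mistakes over sequences with $p$-margin $\gamma$. We write $C_p$ for the least coefficient, possibly infinite, for which (1) always holds. Thus $C_p\ge\gamma^2m_p(\gamma)$. Since $\|x\|_p\le\|x\|_{\bar p}\le e\|x\|_p$, the coefficients $C_p$ and $C_{\bar p}$ are within a factor $e^2$ of each other.

## 3. Forcing mistakes

If $F(z)\cdot v\le0$, then the example $(-v,-1)$ is misclassified and $z$ moves to $z+v$. We call this *taking the step $v$*. The gap of this example for a target $u$ is $u\cdot v$. A coordinate vector or its negative can always be taken as a step, so $m_p(\gamma)\ge1$ for $\gamma\le1$.

The idea of the lower bound is easiest to see for a convex potential $G$ and the pair of norms $2,\infty$. A first adversary has a sparse target and advances along it by $\delta$ in each step. It can also move by a much larger Euclidean distance $K\delta$ in dense directions, without harming the $\infty$-margin. After $m$ steps, the sparse part of $z$ has size about $m\delta$ and the dense part has size about $K\delta\sqrt m$.

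The algorithm can stop this adversary only with a weight vector close to the target in direction. If it does so early, then some level set of $G$ is short in a sparse direction and long in a dense one. A second adversary, with a dense target and constant $2$-margin, forces a level set of the opposite shape. Level sets are nested, so these two cannot cross. We will choose the targets and the scales so that they would have to.

The first tool produces the large sideways displacement.

**Lemma 3.1.** *Let $h,L\ge1$ be integers. A point $\xi\in\mathbb R^{2^h}$ starts at $0$. In each of $18hL^2$ turns an opponent shows a vector $w$, and we add to $\xi$ a vector $b$ with $w\cdot b=0$ and $\|b\|_\infty\le1$. We can ensure that $\|\xi\|_\infty\le3hL$ at all times, and that some coordinate ends at $hL$ or above.*

**Proof:** First let $h=1$. Put $q(\tau)=\tau^2+8L\tau$, which is increasing for $\tau\ge-4L$, and put $Q=q(\xi_1)+q(\xi_2)$. While both coordinates are below $L$, choose a Euclidean unit vector $b\perp w$. Give it the sign for which $Q$ increases by at least $1$. Once a coordinate reaches $L$, use $b=0$.

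We claim that both coordinates exceed $-2L$ as long as both are below $L$. By induction they exceed $-2L-1\ge-3L$ after a move. If both are still below $L$, then $q(\xi_i)<9L^2$ for both $i$. Since $Q\ge0$, we get $q(\xi_i)>-9L^2>q(-2L)$ for both $i$, which proves the claim. Hence $\|\xi\|_\infty\le3L$ throughout. Moreover $Q<18L^2$ while both coordinates are below $L$, so one of them reaches $L$ within $18L^2$ turns.

For general $h$, play a knockout tournament with $h$ rounds. In each round, pair off the surviving coordinates and apply the strategy above to their displacements during that round, in all pairs at once. From each pair keep a coordinate that gained at least $L$. The last survivor has gained at least $hL$, and no coordinate moves by more than $3L$ in a round. □

We call the last survivor the *winner*. We cannot control which coordinate wins, so we need a large supply of interchangeable directions.

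An *$(N,k)$-frame* on a subspace $E\subseteq\mathbb R^n$ consists of a norm $|\cdot|$ on $E$ and vectors $u_1,\dots,u_N\in E$ with two properties.

- **(F1)** $|u_i\cdot x|\le2|x|$ for all $i$ and all $x\in E$.
- **(F2)** For every set $J$ of at most $k$ indices there are vectors $d_j\in E$, $j\in J$, such that $u_j\cdot d_j=1$, $u_i\cdot d_j=0$ for every $i\in\{1,\dots,N\}\setminus\{j\}$, and $|\sum_{j\in J}b_jd_j|\le\max_j|b_j|$ for all real $b_j$.

The vectors $d_j$ may depend on $J$. Multiplying the norm and all the $u_i$ by $\lambda>0$ gives another frame. We call this *rescaling by $\lambda$*.

**Lemma 3.2.** *Let $N$ and $k$ be powers of two with $2\le2k\le N$ and $N^3\le n/2$. There are subspaces $E_{\rm I},E_{\rm II}\subseteq\mathbb R^n$, supported on disjoint coordinates and carrying $(N,k)$-frames, such that for all $2\le s\le\infty$:*
$$\begin{aligned}&\text{on }E_{\rm I},&&\|x\|_s\le k^{1/s}|x|,&&\|u_i\|_{s'}=1;\\&\text{on }E_{\rm II},&&\|x\|_s\le n^{1/s}|x|,&&\|u_i\|_{s'}\le2(8k/n)^{1/s}.\end{aligned}$$

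**Proof:** Let $E_{\rm I}$ be spanned by $N$ coordinate vectors, which serve both as the $u_i$ and as the $d_i$. The norm $|x|=\max(\|x\|_\infty,\|x\|_1/k)$ has the required properties.

Let $E_{\rm II}$ consist of $n_2$ further coordinates, where $n_2\in[n/4,n/2]$ is a multiple of $N^3$, and let $|x|=\|x\|_\infty$. Identify the frame indices with the field $\mathbb F$ of order $N$. Label the coordinates by triples $(a,b,l)\in\mathbb F^3$, using every triple equally often. Fix $W\subset\mathbb F$ of size $N/(2k)$, and let $A_i$ be the set of coordinates with $ai+b\in W$. Each $A_i$ has density $1/(2k)$, and any two meet in a set of density $1/(4k^2)$.

Take an $N\times N$ Hadamard matrix $(\varepsilon_{il})$. Let $u_i$ equal $4k\varepsilon_{il}/n_2$ on $A_i$ and $0$ elsewhere. Then $\|u_i\|_1=2$, which gives (F1). Also $\|u_i\|_{s'}=2(2k/n_2)^{1/s}\le2(8k/n)^{1/s}$.

Given $J$ and $j\in J$, let $A_j^*$ be the part of $A_j$ that lies in no other $A_i$ with $i\in J$. Its density is at least $1/(4k)$. Let $d_j$ equal $n_2\varepsilon_{jl}/(4k|A_j^*|)$ on $A_j^*$ and $0$ elsewhere. These vectors have disjoint supports and entries in $[-1,1]$, and $u_j\cdot d_j=1$. Membership in $A_i\cap A_j^*$ does not depend on $l$. So the orthogonality of the Hadamard rows gives $u_i\cdot d_j=0$ for $i\ne j$. □

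## 4. A general lower bound

Let $\gamma_0=2^{-42}$.

**Theorem 4.1.** *For all $2\le p\le r\le\infty$, every quasimonotone algorithm on $\mathbb R^n$ satisfies*
$$m_p(\gamma_0)\,m_r(\gamma_0)\ge c\,\bar p^{\,2}\,n^{2/p-2/r}.$$

Like Theorem 7.1(a) of GLS, this statement ranges over data of every scale. The next theorem fixes the scales first, so the algorithm may be tuned to them.

**Theorem 4.2.** *For all $2\le p<r\le\infty$ there are radii $R_p,R_r>0$, depending only on $n,p,r$, with the following property. Every quasimonotone algorithm on $\mathbb R^n$ makes at least*
$$c\,\bar p\,n^{1/(2p)-1/(2r)}$$
*mistakes on some sequence $S$ such that, for $s=p$ or $s=r$, we have $\|S\|_s\le R_s$ and $\delta_{u,S}\ge\gamma_0R_s$ for some $u$ with $\|u\|_{s'}=1$.*

**Proof:** The two theorems share a construction. One mistake can always be forced, so by decreasing $c$ we may assume that $n$ exceeds a large absolute constant. Put
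$$D=n^{1/p-1/r},\quad h=\Big\lfloor\min\Big(p,\frac{\log_2n}{72}\Big)\Big\rfloor,\quad k=2^{18h},\quad\ell=\lceil\log_2n\rceil,\quad\Gamma=2^{17}.$$
Then $h\ge\max(1,\bar p/144)$, $k\le n^{1/4}$ and $k^{1/r}\le k^{1/p}\le2^{18}$. Let $N$ be the largest power of two with $N^3\le n/2$. For large $n$ we have $2k\le N$ and
$$N-k>2(2\ell^2+1)(\ell+1)2^h.\tag{4}$$

Let $K_{\rm I},K_{\rm II}>0$ satisfy $K_{\rm I}K_{\rm II}\le D$. We choose them at the end. Take the frames of Lemma 3.2, and rescale the second by $\lambda=K_{\rm I}n^{1/r}$. Write $u_i^{\rm I}$ and $u_j^{\rm II}$ for the frame vectors. For $x\in E=E_{\rm I}\oplus E_{\rm II}$, write $|x|_{\rm I}$ and $|x|_{\rm II}$ for the frame norms of its two components. In each frame, call $k$ of the indices *reserved* and the others *free*.

A *type I sequence with gap $\delta$* is a sequence of examples $(-v,-1)$ with $v\in E$ such that, for one vector $u=u_i^{\rm I}+u_{i'}^{\rm I}$, every $v$ satisfies
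$$u\cdot v=\delta,\qquad|v|_{\rm I}\le281\,\delta,\qquad|v|_{\rm II}\le2K_{\rm I}\delta.\tag{5}$$

Let $i$ be a free index of the first frame and $j$ a free index of the second. Given $\sigma,\rho>0$, put
$$\alpha=\sigma/\rho^2,\qquad\beta=\sigma/\rho.$$
A point $z\in E$ is a *type I stopping point for $(i,j)$*, with *scale* $\sigma$ and *ratio* $\rho$, if the following hold for some $u=u_i^{\rm I}+u_{i'}^{\rm I}$ with $i'$ reserved.

- **(S1)** $u\cdot z\le24\alpha$, $\ |z|_{\rm I}\le7000\alpha$ and $|z|_{\rm II}\le7\beta$.
- **(S2)** $(u_j^{\rm II}+u_{j'}^{\rm II})\cdot z\ge\beta/4$ for every reserved $j'$.
- **(S3)** $F(z)\cdot x>0$ for every $x\in E$ with $u\cdot x>|x|_{\rm I}/56+2^{10}|x|_{\rm II}/\rho$.

Type II sequences and type II stopping points for $(i,j)$ are defined by exchanging the roles of $({\rm I},i)$ and $({\rm II},j)$. We use three claims.

*Claim 1.* Type I sequences have $r$-margin $\gamma_0$, and type II sequences have $p$-margin $\gamma_0$.

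*Claim 2.* Fix $\sigma>0$. Suppose that the algorithm makes at most $m_{\rm I}<h4^\ell$ mistakes on every type I sequence with gap $\delta=\sigma/(hK_{\rm I}^2)$. Fix a free $i$. For every free $j$, with fewer than $(\ell+1)2^h$ exceptions, there is a type I stopping point for $(i,j)$ with scale $\sigma$ and ratio $K_{\rm I}/2^t$, where $t\ge1$ is an integer with $h4^t\le m_{\rm I}$. The symmetric statement holds for type II.

*Claim 3.* Let $z$ and $z'$ be stopping points of opposite types for the same pair $(i,j)$, with parameters $(\alpha,\beta)$ and $(\alpha',\beta')$. Then $\beta'<\Gamma\alpha$ or $\beta<\Gamma\alpha'$.

*Proof of Claim 1.* For type I, Lemma 3.2 gives
$$\|u\|_{r'}\le2,\qquad\|v\|_r\le281\,\delta k^{1/r}+2K_{\rm I}\delta\,n^{1/r}/\lambda\le2^{27}\delta.\tag{6}$$
For type II we have $K_{\rm II}\le D/K_{\rm I}=n^{1/p}/\lambda$. Therefore
$$\|u\|_{p'}\le4\lambda(8k/n)^{1/p}\le2^{22}\lambda n^{-1/p},\qquad\|v\|_p\le281\,\delta\,\frac{n^{1/p}}\lambda+2K_{\rm II}\delta k^{1/p}\le2^{20}\delta\,\frac{n^{1/p}}\lambda.\tag{7}$$
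In each case the product of the two bounds is at most $\delta/\gamma_0$.

*Proof of Claim 2.* The argument uses only (F1) and (F2), so it suffices to treat type I. Write $K=K_{\rm I}$. Suppose that there are $(\ell+1)2^h$ exceptional indices $j$. Divide them into disjoint sets $J_0,\dots,J_\ell$ of size $2^h$. We take steps in epochs $t=0,\dots,\ell$, where epoch $t$ has $18h4^t$ steps.

In epoch $t$, take the vectors $d_j\in E_{\rm II}$ that (F2) provides for $J_t$. Play the tournament of Lemma 3.1 with $L=2^t$ against the vectors $w=(F(z)\cdot d_j)_{j\in J_t}$, where $z$ is the current state. Each turn yields a vector $\hat b=\sum_jb_jd_j\in E_{\rm II}$ with $F(z)\cdot\hat b=0$ and $|\hat b|_{\rm II}\le1$.

In epoch $0$ we also halve a set of candidate targets. Take the vectors $d_l\in E_{\rm I}$ that (F2) provides for the $k$ reserved indices. Initially all these indices are candidates. At each step, split the candidates into halves $P_+$ and $P_-$, and put
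$$a=\sum_{l\in P_+}d_l-\sum_{l\in P_-}d_l.$$
Name the halves so that $F(z)\cdot a\le0$. Take the step $v=\delta(a+K\hat b)$, and keep $P_+$ as the candidates. After $18h$ steps one candidate $i'$ remains. All these steps satisfy (5) with $u=u_i^{\rm I}+u_{i'}^{\rm I}$.

For the later epochs, let $d\in E_{\rm I}$ be the vector that (F2) provides for $\{i\}$. Then $u\cdot d=1$ and $|d|_{\rm I}\le1$. In epoch $t\ge1$, a *correction* is a vector $\eta\in E$ with
$$u\cdot\eta=0,\qquad[\eta]_t:=\frac{|\eta|_{\rm I}}{280}+\frac{2^{10+t}|\eta|_{\rm II}}K\le1.$$
If some correction has $F(z)\cdot(d+\eta)\le0$, take the step $v=\delta(d+\eta+K\hat b)$, which satisfies (5). Otherwise stop.

Every step is a mistake, and epoch $\ell$ has more than $m_{\rm I}$ steps. So we stop at some point $z$ in some epoch $t\ge1$. Epoch $t-1$ was completed, which gives $h4^t\le18h4^{t-1}\le m_{\rm I}$. Let $j$ be the winner of epoch $t-1$. Put $\rho=K/2^t$, so that
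$$\alpha=h4^t\delta,\qquad\beta=hK2^t\delta.\tag{8}$$
We show that $z$ is a stopping point for $(i,j)$.

Fewer than $24h4^t$ steps have been taken. Hence $u\cdot z\le24\alpha$ and $|z|_{\rm I}\le281\cdot24\alpha\le7000\alpha$. By Lemma 3.1 and (F2), the tournaments contribute to the $E_{\rm II}$ component of $z$ a vector of norm at most
$$\sum_{\tau=0}^t3h2^\tau K\delta\le6\beta.$$
The corrections contribute to this component a vector of norm at most
$$\sum_{\tau=1}^t18h4^\tau\cdot2^{-10-\tau}K\delta\le\frac{36}{1024}\beta<\frac\beta{16}.$$
This proves (S1).

The tournament of epoch $t-1$ contributes at least $h2^{t-1}K\delta=\beta/2$ to $u_j^{\rm II}\cdot z$. By (F2), the other tournaments contribute nothing to it, and no tournament contributes to $u_{j'}^{\rm II}\cdot z$ for reserved $j'$. By (F1), the corrections change $(u_j^{\rm II}+u_{j'}^{\rm II})\cdot z$ by at most $4\beta/16$. This proves (S2).

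Since we stopped, $F(z)\cdot(d+\eta)>0$ for every correction $\eta$. Thus $F(z)\cdot d>0$. By homogeneity, $F(z)\cdot\eta\ge-[\eta]_t\,F(z)\cdot d$ for every $\eta\in E$ with $u\cdot\eta=0$. Given $x\in E$, apply this to $\eta=x-(u\cdot x)d$. By (F1) we have $|\eta|_{\rm I}\le5|x|_{\rm I}$, and clearly $|\eta|_{\rm II}=|x|_{\rm II}$. Therefore
$$F(z)\cdot x\ge\big(F(z)\cdot d\big)\Big(u\cdot x-\frac{|x|_{\rm I}}{56}-\frac{2^{10}|x|_{\rm II}}\rho\Big),$$
which proves (S3). So $j$ was not exceptional, a contradiction.

*Proof of Claim 3.* We may assume that $z$ has type I, with vector $u$ and ratio $\rho$. Suppose that $\beta'\ge\Gamma\alpha$ and $\beta\ge\Gamma\alpha'$, and put $x=z'-z$. By (S1) for both points and (S2) for $z'$,
$$u\cdot x\ge\beta'/4-24\alpha,\qquad|x|_{\rm I}\le7\beta'+7000\alpha,\qquad|x|_{\rm II}\le7\beta+7000\alpha'\le8\beta.$$
Since $\beta/\rho=\alpha$ and $\beta'/8\ge2^{14}\alpha$, it follows that
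$$u\cdot x-\frac{|x|_{\rm I}}{56}-\frac{2^{10}|x|_{\rm II}}\rho\ge\frac{\beta'}8-(24+125+2^{13})\alpha>0.$$
Now (S3) gives $F(z)\cdot(z'-z)>0$. By symmetry, $F(z')\cdot(z-z')>0$. This is (3), contrary to quasimonotonicity.

*Completion for Theorem 4.1.* Put $m_{\rm I}=m_r(\gamma_0)$ and $m_{\rm II}=m_p(\gamma_0)$. It suffices to derive a contradiction from
$$m_{\rm I}m_{\rm II}\le h^2D^2/(4\Gamma)^4.$$
Let $K_{\rm I}$ be the integer power of two in $[2\Gamma\sqrt{m_{\rm I}/h},\,4\Gamma\sqrt{m_{\rm I}/h})$, and define $K_{\rm II}$ in the same way. Then $K_{\rm I}K_{\rm II}\le D$. Since $m_{\rm II}\ge1$, we also have $K_{\rm I}\le\sqrt h\,D\le2^\ell$, and so $m_{\rm I}<hK_{\rm I}^2\le h4^\ell$. The same holds for type II.

By Claim 1, the hypothesis of Claim 2 holds for both types at every scale. Every ratio that Claim 2 supplies is a power of two. The condition $h4^t\le m_{\rm I}$, or $h4^t\le m_{\rm II}$, shows that
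$$2\Gamma\le\rho\le2^\ell.\tag{9}$$

Consider the $2\ell^2+1$ powers of two between $2^{-\ell^2}$ and $2^{\ell^2}$ as scales. For each scale and type, fewer than $(N-k)(\ell+1)2^h$ of the $(N-k)^2$ free pairs are exceptional. By (4), some pair $(i,j)$ is never exceptional. Fix this pair. It has stopping points of both types at all these scales, with ratios satisfying (9).

Take one of these stopping points, with parameters $\sigma,\rho,\alpha,\beta$. Pass to one of the opposite type at the scale $\sigma'=4\Gamma\beta$, provided that this scale is in our range. By (9),
$$\alpha'=\frac{\sigma'}{\rho'^2}\le\frac{4\Gamma\beta}{4\Gamma^2}=\frac\beta\Gamma.$$
Claim 3 therefore gives $\beta'<\Gamma\alpha$, and so
$$\rho'=\frac{\sigma'}{\beta'}>\frac{4\Gamma\beta}{\Gamma\alpha}=4\rho.$$
The quotient $\sigma'/\sigma=4\Gamma/\rho$ is a power of two between $2^{-\ell}$ and $2$. Starting from $\sigma=1$, we can thus repeat this passage $\ell$ times within our range of scales. The last ratio exceeds $4^\ell$, which contradicts (9).

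*Completion for Theorem 4.2.* Take $K_{\rm I}=K_{\rm II}=K=\sqrt D$, and use only the scale $\sigma=hK^2$, so that $\delta=1$. By (6) and (7), the sequences of both types meet the conditions of the theorem with $R_r=2^{27}$ and $R_p=2^{20}n^{1/p}/\lambda$.

Suppose that the algorithm makes at most $hK/\Gamma$ mistakes on each of these sequences. By Claim 2 and (4), some pair $(i,j)$ has stopping points of both types at this scale, each with $h4^t\le hK/\Gamma$. By (8), both have $\alpha\le hK/\Gamma$ and $\beta\ge hK$. This contradicts Claim 3. □

Take $p=2$ and $r=\infty$. On sequences of $2$-margin $\gamma_0$, Perceptron makes $O(1)$ mistakes. On sequences of $\infty$-margin $\gamma_0$, the $(\ln n)$-norm Perceptron makes $O(\ln n)$. Yet every quasimonotone algorithm makes $\Omega(\sqrt n)$ mistakes on a sequence of one of the two kinds. It still makes $\Omega(n^{1/4})$ if it may be tuned to the radii and gaps of Theorem 4.2.

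Some restriction on the learner is necessary. A learner can run these two algorithms side by side, and follow whichever has made fewer mistakes so far. If the better one makes $m$ mistakes, this learner makes at most $2m+1$.

## 5. A new family of algorithms

We now construct potentials that meet the lower bound. Write $\langle\cdot\rangle$ for the average over the $n$ coordinates, and apply scalar functions componentwise. For $2\le s<\infty$ define
$$g_s(\tau)=\Big(1+\frac{\tau^2}s\Big)^{s/2},\qquad H_s(z)=\inf_{\lambda>0}\lambda\,\langle g_s(z/\lambda)\rangle,\qquad\psi(s)=s\,n^{2/s}.$$
The function $H_s$ is an Orlicz norm in the Amemiya form (Rao & Ren, 1991). The next lemma shows that its curvature is controlled by the $s$-norm, and that it controls the $t$-norm for every $2\le t\le s$ with a factor that does not depend on $s$.

**Lemma 5.1.** *The function $H_s$ is a norm, and for all $z,x\in\mathbb R^n$:*

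(a) *$\|z\|_t^2\le\psi(t)\,H_s(z)^2$ for $2\le t\le s$;*

(b) *$H_s(z+x)^2+H_s(z-x)^2-2H_s(z)^2\le\kappa\,n^{-2/s}\|x\|_s^2$.*

**Proof:** Write $g=g_s$, $H=H_s$ and $\nu(x)=n^{-1/s}\|x\|_s$. Since $g$ is even and convex, $\lambda\langle g(z/\lambda)\rangle$ is jointly convex in $(z,\lambda)$. Hence $H$ is convex, even and homogeneous.

For $2\le t\le s$ we have $g(\tau)\ge(1+\tau^2/t)^{t/2}\ge1+|\tau|^t/t^{t/2}$. With $Y=\|z\|_t/\sqrt{\psi(t)}$, this gives
$$\lambda\langle g(z/\lambda)\rangle\ge\lambda+Y^t/\lambda^{t-1}\ge Y.\tag{10}$$
This proves (a) and shows that $H$ is a norm. For $x\ne0$ and $\lambda=\nu(x)$, Minkowski's inequality with exponent $s/2$ gives $\langle g(x/\lambda)\rangle\le(1+1/s)^{s/2}<2$. Hence $H(x)\le2\nu(x)$.

For (b), fix $z\ne0$ and write $\zeta=z/\lambda$. By (10), the function $\lambda\mapsto\lambda\langle g(\zeta)\rangle$ tends to infinity at both ends of $(0,\infty)$. Its second derivative is $\langle\zeta^2g''(\zeta)\rangle/\lambda>0$. It therefore has a unique minimizer, which is smooth in $z$ by the implicit function theorem. So $H$ is smooth away from $0$. From now on, let $\lambda$ be this minimizer.

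Put $\theta(\tau)=\tau^2/(1+\tau^2/s)$, so that $0\le\theta<s$ and $\tau g'=\theta g$. The first-order condition reads
$$\langle\theta(\zeta)g(\zeta)\rangle=\langle g(\zeta)\rangle=:\mu,$$
and $H(z)=\lambda\mu$. If $\tau^2\ge6$ then $\theta\ge3/2$, and otherwise $g\le e^3$. Thus $\theta g\ge\frac32(g-e^3)$ everywhere. Averaging gives $1\le\mu\le3e^3$.

Direct differentiation and the bound $(1+\theta)^{2/s}\le(1+s)^{2/s}\le3$ give
$$g''\le(1+\theta)\,g^{1-2/s}\le3\big((1+\theta)g\big)^{1-2/s}.$$
By Hölder's inequality,
$$\langle g''(\zeta)x^2\rangle\le3(2\mu)^{1-2/s}\nu(x)^2\le6\mu\,\nu(x)^2.$$

With $\lambda$ held fixed, the function $z'\mapsto\lambda\langle g(z'/\lambda)\rangle$ lies above $H$ and touches it at $z$. So the second derivative of $H$ at $z$ in the direction $x$ is at most $6\mu\,\nu(x)^2/\lambda$. The first derivative is at most $H(x)\le2\nu(x)$ in absolute value. Hence the second derivative of $H^2$ in this direction is at most $(8+12\mu^2)\nu(x)^2$. Integrating proves (b) when the segment from $z-x$ to $z+x$ avoids $0$. The general case follows by continuity. □

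Choose exponents $s_1,\dots,s_k\in[2,\infty)$ and weights $B_1,\dots,B_k>0$, and define the convex potential
$$G(z)=\min\Big\{\sum_{i=1}^kB_i\,H_{s_i}(z^{(i)})^2\;:\;z^{(1)}+\dots+z^{(k)}=z\Big\}.\tag{11}$$
The *algorithm with potential $G$* is **SB**$\langle F\rangle$, where $F(z)$ is a subgradient of $G$ at $z$. It is quasimonotone, and it needs no knowledge of the radius or the gap.

**Theorem 5.2.** *For every $2\le p\le\infty$, the algorithm with potential* (11) *has $C_p\le\kappa\,U_pV_p$, where*
$$U_p=\min_iB_i\,n^{-2/\max(p,s_i)},\qquad V_p=\sum_i\frac{\psi(\min(p,s_i))}{B_i}.$$

**Proof:** We follow the measure-of-progress method of GLS. Take an optimal decomposition of $z$ in (11). Lemma 5.1(a) gives $\|z^{(i)}\|_p^2\le\psi(\min(p,s_i))H_{s_i}(z^{(i)})^2$. The triangle and Cauchy–Schwarz inequalities then give $\|z\|_p^2\le V_pG(z)$. So the measure of progress
$$M(z)=\|u\|_{p'}\sqrt{V_pG(z)}-u\cdot z$$
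is nonnegative.

Next, $n^{-2/s_i}\|v\|_{s_i}^2\le n^{-2/\max(p,s_i)}\|v\|_p^2$ for every vector $v$. Add $\pm v$ to a part $z^{(i)}$ whose index attains $U_p$. Lemma 5.1(b) yields
$$G(z+v)+G(z-v)-2G(z)\le\kappa\,U_p\|v\|_p^2.$$
At a mistake, $v=yx$ satisfies $F(z)\cdot v\le0$, so $G(z-v)\ge G(z)$ by convexity. Each mistake therefore increases $G$ by at most $\kappa U_p\|S\|_p^2$. It increases $u\cdot z$ by at least $\delta_{u,S}$. Since $G(0)=0$, after $m$ mistakes we have
$$0\le M(z)\le\|u\|_{p'}\|S\|_p\sqrt{\kappa\,U_pV_p\,m}-m\,\delta_{u,S}.$$
Solving for $m$ proves the theorem. □

## 6. Optimal trade-offs

For two norms, our upper and lower bounds agree up to absolute constants.

**Theorem 6.1.** *Let $2\le p\le r\le\infty$.*

(a) *Every quasimonotone algorithm has*
$$C_p\ge c\,\bar p,\qquad C_r\ge c\,\bar r,\qquad C_pC_r\ge c\,\bar p^{\,2}n^{2/p-2/r}.$$

(b) *If $A\ge\bar p$, $B\ge\bar r$ and $AB\ge\bar p^{\,2}n^{2/p-2/r}$, then some algorithm with a potential of the form* (11) *has $C_p\le\kappa A$ and $C_r\le\kappa B$.*

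**Proof:** For (a), apply Theorem 4.1 to the pairs $(p,p)$, $(r,r)$ and $(p,r)$, and use $C_p\ge\gamma_0^2m_p(\gamma_0)$.

For (b), note that $1/\bar p-1/\bar r\le1/p-1/r$. So we may replace $p$ and $r$ by $\bar p$ and $\bar r$, at the cost of a factor $e^2$. In (11) take
$$s_1=p,\qquad B_1=\psi(p),\qquad s_2=r,\qquad B_2=B\,n^{2/r}.$$
Then $U_p\le p$ and $V_p=1+p\,n^{2/p-2/r}/B$, so $U_pV_p\le2A$. Likewise $U_r\le B$ and $V_r=1+r/B$, so $U_rV_r\le2B$. Now apply Theorem 5.2. □

The choice $p=2$, $r=\infty$, $A=4n/B$ gives the last row of the table in Section 1.

The theorem also shows that (2) cannot be improved for exponents above $s$. Suppose that $s\le\ln n$ and that a quasimonotone algorithm has $C_s=O(s)$, as the $s$-norm Perceptron does. Then $C_r=\Omega(s\,n^{2/s-2/r})$ for every $r\ge s$.

We next consider all exponents at once. It suffices to treat those in $[2,\ln n]$, where $\psi$ is decreasing. For $s$ and $p$ in this interval, define
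$$P_s(p)=p\,\max\Big(\frac{\psi(p)}{\psi(s)},\frac{\psi(s)}{\psi(p)}\Big)=\begin{cases}(p^2/s)\,n^{2/p-2/s},&p\le s,\\ s\,n^{2/s-2/p},&p\ge s.\end{cases}$$
For $p\ge s$ this has the same order as (2). For $p\le s$ it is smaller by a factor of order $(s/p)^2$.

**Theorem 6.2.**

(a) *For every quasimonotone algorithm there is an $s\in[2,\ln n]$ such that $C_p\ge c\,P_s(p)$ for all $p\in[2,\ln n]$.*

(b) *For every $s\in[2,\ln n]$, some algorithm with a potential of the form* (11) *has $C_p\le\kappa\,(\log_2s)\,P_s(p)$ for all $p\in[2,\ln n]$.*

**Proof:** For $p\le r\le\ln n$, the last inequality of Theorem 6.1(a) reads $C_pC_r\ge c\,pr\,\psi(p)/\psi(r)$. Put $\epsilon_p=\ln\big(C_p/(\sqrt c\,p)\big)\in[0,\infty]$. Then
$$\epsilon_p+\epsilon_r\ge|\ln\psi(p)-\ln\psi(r)|$$
for all $p,r\in[2,\ln n]$. So the closed intervals with centers $\ln\psi(p)$ and radii $\epsilon_p$ meet pairwise. Each also meets the compact interval $\ln\psi([2,\ln n])$. By Helly's theorem on the line, they share a point $\ln\psi(s)$ with $s\in[2,\ln n]$. This says that $C_p\ge\sqrt c\,P_s(p)$ for all $p$, which proves (a).

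For (b), let $k=\lfloor\log_2s\rfloor$. Take $s_i=s/2^{i-1}$ and $B_i=\psi(s_i)$ for $1\le i\le k$. If $p\ge s$, then $U_p\le\psi(s)n^{-2/p}=P_s(p)$ and $V_p=k$. If $p\le s$, then some $s_i$ lies in $[p,2p)$, so $U_p\le2p$. In this case each of the $k$ terms of $V_p$ is at most $\psi(p)/\psi(s)$. In both cases $U_pV_p\le2kP_s(p)$, and Theorem 5.2 applies. □

Thus every quasimonotone algorithm is matched by a member of one family, in all the norms at once, to within a factor $O(\ln\ln n)$. The original family of GLS has the same property with the factor $O(\ln n)$.

**Corollary 6.3.** *For every quasimonotone algorithm there is an $s\in[2,\ln n]$ such that, for all $2\le p\le\infty$, the coefficient $C_p$ of the $s$-norm Perceptron is at most $\kappa s$ times that of the given algorithm.*

**Proof:** Theorem 6.1(a) gives $C_pC_r\ge c\,n^{2|1/p-1/r|}$. Repeat the interval argument with centers $(2/p)\ln n$ and radii $\ln(C_p/\sqrt c)$. It yields an $s\in[2,\ln n]$ with $C_p\ge\sqrt c\,n^{2|1/p-1/s|}$ for all $p\in[2,\ln n]$. Compare this with (2). Larger exponents reduce to $p=\ln n$. □

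## 7. Related work

The closest earlier lower bound is that of Kivinen, Warmuth and Auer (1997). They force a number of mistakes linear in $n$ on sparse targets for which Winnow needs only logarithmically many. Their bound applies to algorithms, such as Perceptron, whose weight vector is an initial vector plus a linear combination of past instances. It does not cover nonlinear transformations, which are what allow Winnow and the $p$-norm algorithms to escape it. Theorem 4.1 covers every quasimonotone transformation, and shows what such an escape must cost in the Euclidean norm. Their instances are Boolean, while ours are real. Our use of Hadamard matrices follows their lead.

The $p$-norm family was developed further by Gentile and Littlestone (1999) and Gentile (2003). Ghai, Hazan and Singer (2020) study another interpolation, in which different values of a parameter give the additive and the multiplicative regret bounds. Gupta, Moondra and Singh (2026) show that an intermediate mirror map can beat both classical ones by a factor polynomial in the dimension. They also show that alternating between the two classical updates can give linear regret. That negative result concerns one way of combining two mirror maps, whereas ours covers all fixed convex potentials.

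For a single geometry, a nearly optimal regularizer exists in great generality (Srebro, Sridharan & Tewari, 2011; Gatmiry, Schneider & Jegelka, 2025). For several geometries, Foster, Kale, Mohri and Sridharan (2017) and Cutkosky (2019) obtain simultaneous regret bounds by running several learners and combining them. Theorem 4.1 shows that, for mistake bounds, no fixed convex potential of a single sum can replace such a combination.

Several ingredients of our proofs are borrowed. The halving in epoch $0$ is the standard adversary of Littlestone (1988). Gaining a fixed amount of squared distance by choosing the sign of a step is familiar from balancing games (Spencer, 1977). The sets $A_i$ come from the usual affine construction of pairwise independent events. As $s\to\infty$, the function $g_s$ tends to $e^{\tau^2/2}$, and the implicitly chosen scale in $H_s$ resembles that of NormalHedge (Chaudhuri, Freund & Hsu, 2009). The operation (11) is infimal convolution, which is dual to adding regularizers (Rockafellar, 1970).

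## 8. Future work

Quasimonotonicity is used only in Claim 3. We do not know whether Theorem 4.1 holds for every sum-based algorithm, or whether a version holds for Boolean instances. We have not determined the full trade-off when the radii are known, as in Theorem 4.2.

Two questions concern the upper bounds. Our potentials are not sums of functions of single coordinates, and it is open whether quasi-additive algorithms in the strict sense attain the whole frontier of Theorem 6.1. It is also open whether the factor $\log_2s$ in Theorem 6.2(b) is needed.

## 9. Conclusion

The polynomial trade-off in the $p$-norm Perceptron family is unavoidable for any algorithm that predicts with a fixed quasimonotone function of its sum of mistakes. Within that class, the guarantees of the family can be improved, in all norms at once, by at most a logarithmic factor. For any two exponents in $[2,\infty]$, the new potentials attain the best possible pairs of mistake bounds up to absolute constants.
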